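\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\List}{\mathit{List}}
\newcommand{\MSet}{\mathit{MSet}}
\newcommand{\CList}{\mathit{CList}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\app}{\mathsf{app}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\card}{\mathsf{card}}
\newcommand{\mult}{\mathsf{mult}}
\newcommand{\toset}{\mathsf{toset}}
\newcommand{\tomset}{\mathsf{tomset}}
\newcommand{\toclist}{\mathsf{toclist}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\bag}{\operatorname{bag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
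\newcommand{\below}{\trianglelefteq}
\newcommand{\F}{\mathcal{F}}

\title{Constraint solving for lists, multisets, compact lists, and sets
with append, sizes, and conversions:\\ the decidable and the undecidable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dovier, Piazza, and Rossi proved that equality and membership constraints are
decidable over each of four kinds of nested aggregates: lists, multisets, compact
lists, and sets. They left append-like operators for further work. We let the four
kinds be nested in one another, and we add the usual operations on sets and
multisets, their cardinalities, and the conversions to sets. We then classify all
combinations of six further operators: append and length, on lists and on compact
lists, and the conversions of a list to a multiset and to a compact list.
Satisfiability is decidable exactly when four specific pairs of these operators
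are avoided. The negative half is derived from the recently proved undecidability
of word equations with length constraints. Of the 27 decidable combinations, the
16 without append are NP-complete and 8 more are in PSPACE. For the other three we
obtain no complexity bound.
\end{abstract}

\section{Introduction}

A list records the order of its elements and their repetitions. A multiset forgets
the order, a compact list forgets adjacent repetitions, and a set forgets order and
repetitions altogether. These four \emph{aggregates} form a lattice, whose arrows
can be read as conversion functions:
\[
\begin{array}{ccccc}
&&\mbox{Sets}&&\\
&\nearrow&&\nwarrow&\\
\mbox{Multisets}&&&&\mbox{Compact lists}\\
&\nwarrow&&\nearrow&\\
&&\mbox{Lists}&&
\end{array}
\]

Axioms and unification algorithms for the four aggregates are given
in~\cite{DPoR98}. Dovier, Piazza, and Rossi~\cite{DPR03} proved that conjunctions
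of $=$, $\neq$, $\in$, and $\notin$ literals are decidable for each aggregate, with
arbitrary nesting and free function symbols. Their only operation on aggregates is
the insertion of one element. They observe NP-hardness, give no upper bound for the
general problem, and propose append, $\uplus$, and $\cup$ as the next subject of
study.

Several parts of that question have been treated separately. Nested sets with union
are studied in~\cite{COP90,DPPR00}, and unification of sets, multisets, and trees is
in NP~\cite{DV99}. Constraints on unnested sets and multisets with cardinalities are
in NP~\cite{PK08}. So are constraints on unnested lists without append, with their
sets of elements, sets of suffixes, and cardinalities~\cite{WMK12}. Append leads to
word equations. These are decidable~\cite{Mak77}, and in PSPACE even with regular
constraints~\cite{Pla04,DGH05}. Decidability extends to graph products of finite
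monoids~\cite{DL08}, which include compact lists over a finite alphabet, to
sequences over a separate theory of elements~\cite{JLMR23}, and to counting
disequations~\cite{CZ24}. In contrast, word equations become undecidable with
equalities between letter counts~\cite{BuS88,DGHMN18}, and even with equalities
between lengths, as Gambhir has recently shown~\cite{Gam26} (see also~\cite{Ter}).

We consider one universe in which all four aggregates and free terms can be nested.
The basic language contains that of~\cite{DPR03}, together with sum or union,
intersection, and difference of multisets and of sets, the conversions to sets, and
linear arithmetic on their cardinalities and multiplicities. Six further operators
are optional: append and length of lists ($\app_L$, $\len_L$), append and length of
compact lists ($\app_C$, $\len_C$), and the two lower arrows of the lattice
($\tomset$, $\toclist$). We prove that \emph{satisfiability is decidable if and only
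if the chosen operators include none of the pairs}
\begin{equation}\label{pairs}
\{\app_L,\len_L\},\quad \{\app_L,\tomset\},\quad
\{\app_L,\toclist\},\quad \{\app_C,\len_C\}.
\end{equation}
In particular, the append-like operators of all four aggregates can be used
together, and the resulting problem is in PSPACE. Without $\app_L$ and $\app_C$ the
problem is NP-complete, even when all the other operators are present. This covers
the four problems of~\cite{DPR03}. Every decidable case stays decidable if we allow
unnegated upper bounds on the numbers of occurrences in a list or compact list.

The main difficulty is that such bounds may depend on the number of distinct
elements in the solution itself, so that no finite alphabet can be fixed in advance.
They arise even when the input does not mention them, through the combination of
$\app_C$, $\toclist$, and $\len_L$. We handle them by a well-quasi-order on the
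occurrence patterns of solutions of word equations.

Section~\ref{prelim} lists the results that we quote, and Section~\ref{aggr} defines
the universe and the operators. Section~\ref{flat} introduces constraints and
removes nesting from them. Section~\ref{rewriting} reduces them further, to word
equations linked to a counting problem. Section~\ref{solving} solves that problem
and proves the classification and the complexity bounds. Section~\ref{concl} says
what remains open. Three combinatorial lemmas are proved in the Appendix.

\section{Preliminary Notions}\label{prelim}

A set $\Omega$ of \emph{letters} generates four monoids. In each of them the
neutral element is written $\eps$.
\begin{itemize}
\item $\List(\Omega)=\Omega^*$, with concatenation.
\item $\CList(\Omega)$ consists of the \emph{reduced} words, those with no two equal
adjacent letters. Let $\red(u)$ be obtained from $u$ by shortening every run of equal
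letters to one letter. The product of $u$ and $v$ is $\red(uv)$, and
$\red:\List(\Omega)\to\CList(\Omega)$ is a morphism.
\item $\MSet(\Omega)$ consists of the finite multisets, with the sum $\uplus$. We
write $\cap$ for pointwise minimum and $\setminus$ for pointwise difference truncated
at $0$.
\item $\Set(\Omega)$ consists of the finite sets, with $\cup$. We regard sets as
multisets with multiplicities at most $1$.
\end{itemize}
For an element $\alpha$ of any of these monoids, $|\alpha|_x$ is the number of
occurrences of $x$ in $\alpha$, and $|\alpha|=\sum_x|\alpha|_x$. The multiset of
occurrences is $\bag(\alpha)$, and the set of letters that occur is $\supp(\alpha)$.
We write $\alpha\preceq\beta$ if $|\alpha|_x\le|\beta|_x$ for all $x$.

A \emph{linear formula} is a Boolean combination of linear inequalities with integer
coefficients, written in binary, whose variables range over $\nat$. For
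$H\subseteq\nat^d$, $H^\oplus$ is the set of finite sums of elements of $H$, with
repetitions allowed. An \emph{NP-reduction} is a nondeterministic polynomial-time
procedure whose input is satisfiable if and only if some run produces a satisfiable
output. A run may fail and produce nothing. NP-reductions compose. If the target
problem is decidable, in NP, or in PSPACE, then so is the source problem.

We use the following results.

\begin{fact}[{\cite[Theorem 4 of the arXiv version]{DGH05}}]\label{f:words}
Given a finite alphabet, finitely many word equations, and finitely many conditions
$X\in R$ with $R$ given by a finite automaton, satisfiability is decidable in
polynomial space.
\end{fact}

\begin{fact}[{\cite[Theorem 5]{Gam26}}]\label{f:length}
Satisfiability over $\{0,1\}^*$ of finite conjunctions of word equations $u=v$ and
length equalities $|u|=|v|$ is undecidable. Here $u$ and $v$ are concatenations of
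letters and variables.
\end{fact}

\begin{fact}[\cite{PK08}]\label{f:star}
Given linear formulas $\theta(v)$ and $\psi(u,z)$, it is in NP to decide whether
$\psi(u,z)$ holds for some $z$ and some $u\in\{v:\theta(v)\}^\oplus$.
\end{fact}

\begin{fact}[\cite{Pot91}]\label{f:semilinear}
The solutions in $\nat^d$ of a system of linear inequalities form a set
$B+H^\oplus$, where $B,H\subseteq\nat^d$ are finite and their entries have a number
of bits polynomial in $d$ and the size of the system.
\end{fact}

\begin{fact}[\cite{ES06}]\label{f:cone}
Let $H\subseteq\nat^d$ have entries at most $m$, with $m\ge1$, and let
$u\in H^\oplus$. Then $u\in H_0^\oplus$ for some $H_0\subseteq H$ with at most
$2d\log_2(4dm)$ elements.
\end{fact}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has
terms $x_i\le x_j$ with $i<j$. A finite product of wqo's is a wqo, and an upward
closed subset of a wqo is the upward closure of a finite set. By Dickson's lemma,
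$\nat^d$ is a wqo.

\begin{fact}[\cite{Mac01}]\label{f:ideals}
The upward closed subsets of $\nat^d$ form a wqo under $\supseteq$.
\end{fact}

Maclagan proves that these sets, viewed as monomial ideals, have no infinite
antichain. Infinite strictly increasing chains are excluded by Dickson's lemma.

\section{The Aggregates and their Operators}\label{aggr}

Fix a nonempty set $K\subseteq\{\List,\MSet,\CList,\Set\}$ of \emph{kinds}, and a
finite or countable set $\F$ of free function symbols containing the constant
$\nil$. All our results hold for every such choice.

\subsection{The Universe}

\begin{definition}
The set $U$ of \emph{objects} is generated by two rules.
\begin{enumerate}
\item If $f\in\F$ has arity $m\ge0$ and $u_1,\dots,u_m\in U$, then
$f(u_1,\dots,u_m)\in U$. Such an object is a \emph{kernel}. Its \emph{components}
are the $u_i$.
\item If $\kappa\in K$, $\alpha\in\kappa(U)$ is nonempty, and $k$ is a kernel, then
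$\langle\kappa,\alpha,k\rangle\in U$. Its components are $k$ and the letters of
$\alpha$.
\end{enumerate}
We put $\langle\kappa,\eps,k\rangle=k$. For empty or nonempty $\alpha$, we call
$\langle\kappa,\alpha,k\rangle$ a \emph{$\kappa$-object} with \emph{content}
$\alpha$ and kernel $k$.
\end{definition}

The \emph{height} of an object is $0$ if it has no components, and otherwise one
more than the largest height of a component. The relation $u\in v$ holds if $u$
occurs in the content of $v$. The constructor of kind $\kappa$ is
\[
\cons_\kappa(u,\langle\kappa,\alpha,k\rangle)=\langle\kappa,u\alpha,k\rangle,
\]
where the product is taken in $\kappa(U)$.

For $K=\{\kappa\}$, the objects are the normal forms of ground terms modulo the
permutativity and absorption laws that hold for $\kappa$. So $U$, with $\F$,
$\cons_\kappa$, and $\in$, is the privileged model of~\cite{DPR03}, including its
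aggregates with kernels other than $\nil$.

\subsection{The Operators}

Figure~\ref{ops} lists the operators. An operator is \emph{available} if $K$
contains the kinds that it mentions. Operators act on contents, and an object-valued
operator keeps the kernel of its last argument. If an argument should be a
$\kappa$-object and is not, the result is $\nil$, or $0$ for a numerical operator.

\begin{figure}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
& Operator & Action on contents\\
\hline
basic & $\cons_\kappa$ & insertion\\
& $\uplus,\cap,\setminus$ & on multisets\\
& $\cup,\cap,\setminus$ & on sets\\
& $\toset$ & $\supp$ of a list, multiset, or compact list\\
& $\card$ & $|\alpha|$ for a multiset or set $\alpha$\\
& $\mult(u,\cdot)$ & $|\alpha|_u$ for a multiset $\alpha$\\
\hline
optional & $\app_L$, $\app_C$ & product of lists, of compact lists\\
& $\len_L$, $\len_C$ & $|\alpha|$ for a list, for a compact list\\
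& $\tomset$ & $\bag$, from lists to multisets\\
& $\toclist$ & $\red$, from lists to compact lists\\
\hline
\end{tabular}
\caption{The operators. Overloaded symbols have one copy for each kind.}\label{ops}
\end{figure}

If $\MSet\in K$ and $\kappa\in K\cap\{\List,\CList\}$, we also have a predicate
$u\preceq_\kappa v$. It holds if $u$ is a $\kappa$-object, $v$ is an $\MSet$-object,
and their contents are related by $\preceq$.

\section{Constraints and Flat Form}\label{flat}

\begin{definition}[Constraints]
Let $O$ be a set of available optional operators. Terms are built from object
variables, number variables, $\F$, the available basic operators, and $O$. An
\emph{$O$-constraint} is built with $\wedge$ and $\vee$ from literals $s=t$,
$s\ne t$, $s\in t$, $s\notin t$ on object terms and from linear formulas in numerical
terms. An \emph{extended} $O$-constraint may also contain unnegated atoms
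$s\preceq_\kappa t$. Object variables range over $U$ and number variables over
$\nat$. The set $O$ is \emph{safe} if it includes none of the pairs~(\ref{pairs}).
\end{definition}

We first replace the elements of aggregates by letters without structure. From now
on $\Omega$ is countably infinite.

\begin{definition}[Flat Form]
A \emph{flat constraint} has a finite set $A\subseteq\Omega$ of \emph{constants}.
The other letters are \emph{anonymous}. Each variable ranges over one of
$\List(\Omega)$, $\CList(\Omega)$, $\MSet(\Omega)$, and $\nat$. Those of the first
two sorts are \emph{word variables}. \emph{Multiset terms} are built from multiset
variables, $\eps$, and $\{a\}$ for $a\in A$, using $\uplus,\cap,\setminus,\supp$.
The constraint is a conjunction of:
\begin{itemize}
\item \emph{word literals} $X=\eps$, $X=aY$, $X=YZ$, $X\ne Y$, where $a\in A$, the
variables have the same word sort, and the product is that of the sort;
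\item \emph{counting literals}, namely equations between multiset terms and linear
formulas in number variables and in expressions $|t|$ and $|t|_a$, where $t$ is a
multiset term and $a\in A$;
\item \emph{links} $\supp(X)=t$, $X\preceq t$, and $n=|X|$ for a word variable $X$,
and $t=\bag(X)$ and $Y=\red(X)$ for a list variable $X$. Here $t$ is a multiset term
and $Y$ is a compact-list variable.
\end{itemize}
\end{definition}

For multiset terms, $t\ne t'$ abbreviates $|t\setminus t'|+|t'\setminus t|\ge1$, and
$t\preceq t'$ abbreviates $t\setminus t'=\eps$. A set variable is a multiset variable
$Z$ with $Z=\supp(Z)$, and $t\cup t'$ is $\supp(t\uplus t')$. Occurrence and
non-occurrence of a constant $a$ are expressed with $|\cdot|_a$, through a link
$\supp(X)=S$ in the case of a word variable.

A flat constraint is \emph{over $O$} if it contains literals $X=YZ$, $n=|X|$,
$t=\bag(X)$, and $Y=\red(X)$ only when $O$ contains, respectively, the append of that
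sort, the length of that sort, $\tomset$, and $\toclist$.

The next proof guesses an order that rules out membership cycles. This device comes
from set-theoretic decision procedures~\cite{COP90} and from the linear constant
restrictions of Baader and Schulz~\cite{BaS96}.

\begin{lemma}[Flattening]\label{l:flat}
Extended $O$-constraints NP-reduce to flat constraints over $O$. If the input has no
atom $\preceq_\kappa$, the output has no link $\preceq$.
\end{lemma}

\begin{proof}
Choose one side of each disjunction, name all subterms by variables, and add
$X_0=\nil$ for a new variable $X_0$. This gives a conjunction $C$, with $n$ object
variables, of literals $X=f(\bar Y)$ with $f\in\F$, equations between a variable and
an operator applied to variables, literals $=,\ne,\in,\notin,\preceq_\kappa$ between
variables, and linear formulas in number variables.

Guess the following \emph{diagram}.
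\begin{itemize}
\item A linearly ordered set $A\subseteq\Omega$ of at most $2n$ \emph{names}, and a
map $\nu$ from the object variables to $A$.
\item For each name $a$, either the label ``kernel'' or a kind in $K$. Also a kernel
name $k(a)$, with $k(a)=a$ for kernel names and $k(a)<a$ for the others.
\item For some kernel names $a$, a \emph{definition} $f(a_1,\dots,a_m)$ with
$f\in\F$ and all $a_i<a$. Different names have different definitions. The remaining
kernel names are \emph{open}.
\end{itemize}
If $\F$ has a symbol of positive arity, definitions use only symbols of $C$.
Otherwise open names are forbidden, and definitions use the constants of $C$ and
$2n$ fixed further constants of $\F$ (all of them, if there are fewer).

For a name $a$ of kind $\kappa$, take a flat variable $Z_a$ of that kind and require
it to be nonempty. For a kernel name $a$, let $Z_a$ stand for a variable equal to
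$\eps$, of whichever sort is needed. Require that
\begin{enumerate}
\item[(i)] no name $b\ge a$ occurs in $Z_a$;
\item[(ii)] $Z_a\ne Z_b$ whenever $a\ne b$ have the same kind and $k(a)=k(b)$.
\end{enumerate}
Now translate the literals of $C$. The run fails if any check fails.
\begin{itemize}
\item For $X=Y$ and $X\ne Y$, check the same relation between $\nu X$ and $\nu Y$.
For $X=f(\bar Y)$, check that $\nu X$ has the definition $f(\nu\bar Y)$.
\item For $X\in Y$ and $X\notin Y$, require that $\nu X$ occurs, or does not occur,
in $Z_{\nu Y}$.
\item For $X\preceq_\kappa Y$, check that each name is a kernel name or has the
required kind, and output $Z_{\nu X}\preceq Z_{\nu Y}$.
\item For an operator equation, the diagram shows whether an argument has a wrong
kind. If so, check that the result has the name $\nu X_0$, or set the numerical
result to $0$. If not, output the corresponding equation between contents, using the
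letter $\nu Y$ for the element argument $Y$ of $\cons_\kappa$ or $\mult$. For an
object result $X$ and last argument $Y'$, also check that $\nu X$ is a kernel name or
has the kind of the result, and that $k(\nu X)=k(\nu Y')$.
\end{itemize}

Suppose that $C$ has a solution. If $\F$ has only constants, we may permute those
outside $C$ so that all kernels of the values of the variables are allowed in
definitions. Identify $\Omega$ with the countably infinite set $U$. Let $A$ consist
of the values of the object variables and their kernels, in order of nondecreasing
height. Give $f(a_1,\dots,a_m)\in A$ that definition whenever $f$ is allowed and all
$a_i\in A$. Let $Z_a$ be the content of $a$. Components have smaller height, so this
is a diagram and (i) holds. All other checks and requirements hold by the definitions
of Section~\ref{aggr}.

Conversely, take a solution of an output. Call a letter \emph{external} if it is an
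open name or an anonymous letter occurring in this solution. We give the finitely
many external letters distinct values of one common height $H>|A|$. To find them,
fix $\kappa\in K$ and put $e_0=\nil$ and $e_{i+1}=\cons_\kappa(e_i,\nil)$. The $h$
objects
\[
E_j=\cons_\kappa(e_h,\cons_\kappa(e_j,\nil))\qquad(0\le j<h)
\]
are distinct and have height $h+1$. Use these, for $h$ large. If $\F$ has a symbol
$g$ of positive arity, use $g(E_j,\dots,E_j)$ instead. Thus open names receive
kernels.

Evaluate the other names in increasing order. A defined name gets the value of its
definition. A name $a$ of kind $\kappa$ gets the $\kappa$-object whose kernel is the
value of $k(a)$ and whose content is $Z_a$ with each letter replaced by its value.
This is possible by~(i).

We claim that distinct letters have distinct values. Number the names from $0$. By
induction on $i$, a non-open name in position $i$ has height at most $i$ or greater
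than $H$. Indeed, each of its components has height less than $i$ or at least $H$.
So its value differs from those of the external letters. Suppose that non-open names
$a<b$ have the same value, with $b$ least. Their components come from external
letters and names before $b$, on which evaluation is injective. Hence $a$ and $b$
have the same definition, or else the same kind, kernel name, and content. This
contradicts the choice of definitions or~(ii).

An injective renaming of letters commutes with all the operations on contents, and it
preserves and reflects equality, occurrence, and $\preceq$. So giving $X$ the value
of $\nu X$, and keeping the numbers, solves $C$.
\end{proof}

\section{Constraint Rewriting Procedures}\label{rewriting}

We now remove each word sort for which append is absent, and then the remaining word
disequalities. The procedures guess polynomially many letters. A guessed letter is
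either a constant or a new letter, which is added to $A$. The identity of the new
letters does not matter, because a permutation of $\Omega$ that fixes $A$ pointwise
maps solutions to solutions.

A \emph{skeleton} is a finite rooted tree in which every non-root node $w$ carries a
letter $l_w$, and siblings carry different letters. The parent of $w$ is $w^-$. A
\emph{filling} gives each non-root node a word $t_w$ ending in $l_w$. The root then
\emph{spells} $\eps$, and $w$ spells $t_w$ followed by the word spelled by $w^-$.
Every node counts as its own ancestor. Longest common suffixes are used in a similar
way in~\cite{WMK12}.

\begin{lemma}\label{l:skeleton}
(a) In a filled skeleton, distinct nodes spell distinct words.

(b) Any $m$ words are spelled by nodes of a filled skeleton with at most $m^2+1$
nodes, in which $w$ is an ancestor of $w'$ whenever the word of $w$ is a suffix of
the word of $w'$.
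\end{lemma}

The proof is in the Appendix.

\subsection{Lists}

A compact-list variable $P$ is \emph{private} if it has exactly one occurrence in
the word literals, and that occurrence is the first factor in a literal $X=PY$.

\begin{lemma}\label{l:lists}
Flat constraints without list literals $X=YZ$ NP-reduce to flat constraints without
list variables. Every new literal $X=PY$ has a private $P$, and every new link is a
$\supp$ or $\preceq$ link. New $\preceq$ links appear only if the input has both a
$\red$ link and a length, $\bag$, or $\preceq$ link on a list variable.
\end{lemma}

\begin{proof}
Let there be $m$ list variables. Guess a skeleton with at most $m^2+1$ nodes, and a
node $[X]$ for each list variable $X$. We write a filling as $t_w=s_wl_w$, and take a
new multiset variable $M_w$ for $\bag(s_w)$. Let $B_X$ be the sum of the terms
$M_w\uplus\{l_w\}$ over the non-root ancestors $w$ of $[X]$.

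Delete the list literals after the following steps. For $X=\eps$, check that $[X]$
is the root. For $X\ne Y$, check that $[X]\ne[Y]$. For $X=aY$, check that
$[X]^-=[Y]$ and $l_{[X]}=a$, and add $M_{[X]}=\eps$. In the $\supp$, $\preceq$,
length, and $\bag$ links on a list variable $X$, replace $X$ by $B_X$, reading
$\bag(B_X)$ as $B_X$. These links become counting literals.

If there are $\red$ links, introduce compact-list variables $C_w$, $C'_w$, $P_w$.
Add $C_{\mathrm{root}}=\eps$ and, for each non-root $w$,
\[
C'_w=l_wC_{w^-},\qquad C_w=P_wC'_w,\qquad
\supp(P_w)=\supp(M_w),\qquad P_w\preceq M_w .
\]
Delete each link $Y=\red(X)$ and identify the variables $Y$ and $C_{[X]}$. The $P_w$
are private.

A solution of the input gives a solution of an output: use
Lemma~\ref{l:skeleton}(b), put $P_w=\red(s_w)$, and let $C_w$ be the reduced form of
the word spelled by $w$.

Conversely, take a solution of an output. Choose $s_w$ with $\bag(s_w)=M_w$ and, if
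$P_w$ is present, with $\red(s_w)=P_w$. The two links on $P_w$ make this possible: in
$P_w$, repeat one occurrence of each letter as often as needed. Give $X$ the word
spelled by $[X]$. The list literals hold by the checks and
Lemma~\ref{l:skeleton}(a). We have $\bag(X)=B_X$, and, when the $C_w$ are present,
$\red(X)=C_{[X]}$ because $\red$ is a morphism. So all links hold.

Finally, suppose that the links on list variables are all $\supp$ or $\red$ links.
Then we omit $P_w\preceq M_w$. In the converse direction we take $s_w=P_w$ when $P_w$
is present. This gives $\supp(s_w)=\supp(M_w)$, which is all that the $\supp$ links
and the equations $M_w=\eps$ need.
\end{proof}

\subsection{Compact Lists}

Every multiset is the $\bag$ of a list, but a reduced word cannot use one letter too
often. The next lemma, proved in the Appendix, expresses the exact condition by
counting literals.

\begin{lemma}\label{l:reduced}
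Let $f,l$ be letters. A multiset $N$ is the $\bag$ of a reduced word with first
letter $f$ and last letter $l$ if and only if one of the following holds:
\begin{enumerate}
\item $f=l$ and $N=\{f\}$;
\item there are multisets $N',D_1,D_2,D_3$ such that
\[
N=\{f\}\uplus\{l\}\uplus N',\qquad N\uplus N'=D_1\uplus D_2\uplus D_3,
\]
$D_i\cap D_j=\eps$ for $i\ne j$, and $|D_i|\le|N'|+1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:clists}
Consider flat constraints with no $\red$ link, in which every compact-list literal
$X=PY$ has a private $P$. They NP-reduce to flat constraints without compact-list
variables. Only counting literals are added.
\end{lemma}

\begin{proof}
Let there be $m$ non-private compact-list variables. Guess a skeleton with at most
$m^2+1$ nodes and a node $[X]$ for each of them. For each non-root $w$, guess the
first letter $f_w$ of $t_w$, and check that $l_w\ne f_{w^-}$ unless $w^-$ is the
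root. Take a new multiset variable $N_w$, and add one of the two alternatives of
Lemma~\ref{l:reduced} for $N_w,f_w,l_w$. For a non-private $X$, let $B_X$ be the sum
of the $N_w$ over the non-root ancestors of $[X]$.

Treat $X=\eps$ and $X\ne Y$ as for lists. For $X=aY$, choose between two cases:
\begin{itemize}
\item check that $[X]=[Y]$ is not the root and that $f_{[X]}=a$;
\item check that $[X]^-=[Y]$ and add $N_{[X]}=\{a\}$.
\end{itemize}
For $X=PY$, check that $[Y]$ is an ancestor of $[X]$. Let $Q$ be the sum of the $N_w$
on the path from $[X]$ to $[Y]$, with $[Y]$ excluded. Choose $B_P$ to be $Q$ or, if
$[Y]$ is not the root, $Q\uplus\{f_{[Y]}\}$. Then delete the compact-list literals,
and replace each compact-list variable $X$ by $B_X$ in all links.

Correctness rests on the following observation. For reduced words $x,p,y$, we have
$x=\red(py)$ if and only if $x$ is a concatenation $qy$, and $p$ is either $q$ or $q$
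followed by the first letter of $y$.

Given a solution of the input, apply Lemma~\ref{l:skeleton}(b) to the values of the
non-private variables, and keep only the root and the ancestors of their nodes. All
the words spelled are then reduced. The observation shows that some choices lead to a
satisfiable output.

Given a solution of an output, choose by Lemma~\ref{l:reduced} a reduced word $t_w$
from $f_w$ to $l_w$ with $\bag(t_w)=N_w$. Every spelled word is reduced, since
$l_w\ne f_{w^-}$. Give a non-private $X$ the word spelled by $[X]$. For $X=PY$, let
$q$ be the concatenation of the $t_w$ on the path above, and give $P$ the value $q$
or $qf_{[Y]}$, according to the choice made. Both are prefixes of a reduced word, and
$P$ occurs in no other word literal. The word literals hold by the observation and
Lemma~\ref{l:skeleton}(a). The links hold because $\bag(X)=B_X$ for every
compact-list variable.
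\end{proof}

\subsection{Disequality Constraints}

\begin{definition}[Core Form]
A \emph{core constraint} with word variables $X_1,\dots,X_r$ has three parts.
\begin{itemize}
\item A system $\mathcal W$ of equations between products of constants and word
variables, each read in $\List(\Omega)$ or in $\CList(\Omega)$. Every compact-list
variable $X$ is \emph{anchored}: $\mathcal W$ contains either $X=\eps$, or $X=fX$ and
$X=Xl$ for some constants $f,l$.
\item A conjunction $\mathcal N$ of counting literals.
\item The links $\supp(X_i)=S_i$ for $1\le i\le r$, with distinct multiset variables
$S_i$, and some links $X_i\preceq M$ with $M$ a multiset variable.
\end{itemize}
\end{definition}

In $\CList(\Omega)$, the equations $X=fX$ and $X=Xl$ say that $X$ begins with $f$ and
ends with $l$.

\begin{lemma}\label{l:core}
Flat constraints with only $\supp$ and $\preceq$ links NP-reduce to core constraints.
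The number of $\preceq$ links does not increase.
\end{lemma}

\begin{proof}
For each word literal $X\ne Y$, guess letters $a,b,c,d,e$ with $a\ne b$ and, in the
case of compact lists, $d\notin\{a,b\}$. Replace the literal by
\[
cXe=ZdaV\ \wedge\ cYe=ZdbV',
\]
with new variables $Z,V,V'$. These equations imply $X\ne Y$, since the right-hand
sides continue the same prefix, $Zd$ or $\red(Zd)$, with different letters.

Conversely, let $X\ne Y$, and take distinct letters $c,e$ occurring in neither word.
Neither of $cXe$ and $cYe$ is a prefix of the other. Let $d$ be the last letter of
their longest common prefix, and let $a,b$ be the letters that follow it. For compact
lists both words are reduced, so $d\notin\{a,b\}$. The equations are then solvable.

Next guess an anchor for every compact-list variable. Finally introduce the $S_i$,
replace each old link $\supp(X_i)=t$ by $S_i=t$, and name the right-hand sides of the
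$\preceq$ links by variables.
\end{proof}

\subsection{Multisets and Sets}\label{counting}

We treat counting literals as in~\cite{PK08}. Name all multiset subterms, and let
$M_1,\dots,M_d$ be the resulting multiset variables. A valuation assigns to each
letter $x$ the vector $v(x)=(|M_1|_x,\dots,|M_d|_x)$, which is zero for all but
finitely many $x$. The multiset operations act letter by letter, and their graphs are
given by linear formulas. Hence we can compute in polynomial time linear formulas
$\theta$ and $\psi$, with $\theta(0)$ true, such that a conjunction $\mathcal N$ of
counting literals is equivalent to
\begin{equation}\label{e:count}
\bigwedge_{x\notin A}\theta(v(x))\ \wedge\
\psi\Bigl(\sum_{x\notin A}v(x),\ (v(a))_{a\in A},\ \bar n\Bigr),
\end{equation}
where $\bar n$ are the number variables. By Fact~\ref{f:star}, satisfiability of
$\mathcal N$ is in NP.

For the PSPACE bound we need a variant of the sparse-solution argument
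of~\cite{PK08}. Its proof is in the Appendix.

\begin{lemma}\label{l:sparse}
Let $v_1,\dots,v_k\in\nat^d$ satisfy a linear formula $\theta$, and let $I$ be a set
of coordinates on which all the $v_j$ are at most $1$. There is a finite family of
solutions of $\theta$ with the same sum, each of which agrees on $I$ with some $v_j$,
and whose number of distinct members is polynomial in $d$ and the size of $\theta$.
\end{lemma}

\section{Constraint Solving}\label{solving}

Fix a core constraint $C$, with parts $\mathcal W$ and $\mathcal N$. When there are
no $\preceq$ links, the two parts share only sets, as in the combination method
of~\cite{WPK09}. In general they also share bounds. For example, $C$ can say that
$|X_1|\le2\,|\supp(X_2)|$. We first isolate the information about a solution of
$\mathcal W$ that matters to $\mathcal N$.

For a solution $\sigma$ of $\mathcal W$ and a letter $x$, let
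\[
c_\sigma(x)=(|\sigma X_1|_x,\dots,|\sigma X_r|_x)\in\nat^r .
\]
Write $c\below c'$ if $c\le c'$ and the two vectors have the same nonzero
coordinates. Say that $c\in\nat^r$ \emph{fits} $v\in\nat^d$ if $v_{S_i}=\min(c_i,1)$
for all $i$, and $c_i\le v_M$ for every link $X_i\preceq M$. The links hold exactly
when $c_\sigma(x)$ fits $v(x)$ for every letter $x$. If $c\below c'$ and $c'$ fits
$v$, then $c$ fits $v$.

The next lemma says that anonymous letters can be copied and erased.

\begin{lemma}\label{l:copy}
Let $\sigma$ solve $\mathcal W$, let $\Gamma$ be a finite set of anonymous letters,
and let $g$ map $\Gamma$ to anonymous letters. There is a solution $\sigma'$ of
$\mathcal W$, using only letters of $A\cup\Gamma$, such that
\[
c_{\sigma'}(a)\below c_\sigma(a)\quad(a\in A),\qquad
c_{\sigma'}(y)\below c_\sigma(g(y))\quad(y\in\Gamma).
\]
\end{lemma}

\begin{proof}
After renaming anonymous letters in $\sigma$ and in the values of $g$, we may assume
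that none of them lies in $\Gamma$. Let $\varphi$ fix the constants and send each
anonymous $x\notin\Gamma$ to $xy_1\cdots y_k$, where $y_1,\dots,y_k$ enumerate
$g^{-1}(x)$. Since $\varphi$ is a morphism of free monoids, $\varphi\sigma$ solves
the list equations.

The images of distinct letters are nonempty and have no letter in common, and no
image repeats a letter. So $\varphi$ maps reduced words to reduced words. Evaluate a
side of a compact-list equation under $\sigma$ by plain concatenation, obtaining a
word $w$. Since the variables are anchored, two equal adjacent letters of $w$ must be
constants. Therefore $\red(\varphi w)=\varphi(\red w)$, and $\varphi\sigma$ also
solves the compact-list equations. It satisfies $c_{\varphi\sigma}(a)=c_\sigma(a)$
and $c_{\varphi\sigma}(y)=c_\sigma(g(y))$.

Now erase all letters outside $A\cup\Gamma$, and reduce the values of the
compact-list variables. This is an endomorphism of each of the two monoids and it
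fixes the constants, so the result $\sigma'$ is a solution. Reduction cannot increase
the number of occurrences of a letter, and cannot remove its last occurrence.
\end{proof}

\begin{definition}[Profiles]
A \emph{profile} is a pair $\pi=((c_a)_{a\in A},D)$, where $c_a\in\nat^r$ and
$D\subseteq\nat^r$ is finite and contains $0$. The profile of a solution $\sigma$ of
$\mathcal W$ is
\[
\pi(\sigma)=\bigl((c_\sigma(a))_{a\in A},\ \{c_\sigma(x):x\notin A\}\bigr).
\]
A profile is \emph{feasible} if $\mathcal N$ has a solution in which $c_a$ fits
$v(a)$ for every $a\in A$ and, for every anonymous $x$, some $c\in D$ fits $v(x)$.
We write $\pi\sqsubseteq\pi'$ if $c_a\below c'_a$ for all $a\in A$, and for every
$c'\in D'$ there is $c\in D$ with $c\below c'$.
\end{definition}

If $\pi\sqsubseteq\pi'$ and $\pi'$ is feasible, then $\pi$ is feasible. Feasibility
of a given profile is in NP: add the fitting conditions to $\theta$ and $\psi$
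in~(\ref{e:count}) and use Fact~\ref{f:star}.

\begin{lemma}\label{l:profile}
$C$ is satisfiable if and only if some solution of $\mathcal W$ has a feasible
profile.
\end{lemma}

\begin{proof}
A solution of $C$ shows that the profile of its word part is feasible. Conversely,
let a solution $v$ of $\mathcal N$ show that $\pi(\sigma)$ is feasible. Let $\Gamma$
be the set of anonymous $y$ with $v(y)\ne0$. For $y\in\Gamma$, choose an anonymous
$g(y)$ such that $c_\sigma(g(y))$ fits $v(y)$. Take $\sigma'$ from
Lemma~\ref{l:copy}. Then $c_{\sigma'}(x)$ fits $v(x)$ for $x\in A\cup\Gamma$, and
both vectors are zero for all other $x$. So all links hold.
\end{proof}

For $T\ge1$, let $c|_T$ be obtained from a vector $c$ by lowering every entry above
$T$ to $T$. Let $\pi|_T$ be obtained by doing this to all the vectors of $\pi$. This
truncation preserves $\below$, and $\pi|_T\sqsubseteq\pi$. A profile $\rho$ with
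entries at most $T$ is \emph{$T$-realizable} if $\pi(\sigma)|_T\sqsubseteq\rho$ for
some solution $\sigma$ of $\mathcal W$.

\begin{lemma}\label{l:realizable}
Whether $\rho$ is $T$-realizable can be decided in space polynomial in $T$ and the
sizes of $C$ and $\rho$.
\end{lemma}

\begin{proof}
Let $\rho=((c_a),D)$ and choose distinct anonymous letters $y_c$ for $c\in D$. By
Lemma~\ref{l:copy}, $\rho$ is $T$-realizable if and only if $\mathcal W$ has a
solution $\sigma$ over the finite alphabet $A\cup\{y_c:c\in D\}$ with
\[
c_\sigma(a)|_T\below c_a\quad(a\in A),\qquad
c_\sigma(y_c)|_T\below c\quad(c\in D).
\]
Each coordinate of these conditions counts one letter in one variable up to $T$. It
is checked by an automaton with $T+1$ states.

It remains to turn the compact-list equations into word equations. If $X$ is anchored
by $X=\eps$, keep that equation and delete $X$ from the others. For each other
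compact-list variable $X$, with anchors $f$ and $l$, add the regular condition that
$X$ is reduced and ends in $l$, and the word equation $X=fX'$ with a new variable
$X'$. Every side of a compact-list equation is now a product of nonempty reduced
factors whose end letters are known. To reduce it, drop the first letter of each
factor that begins with the last letter of the preceding factor. For a constant this
deletes the factor, and for a variable $X$ it replaces $X$ by $X'$. Now
Fact~\ref{f:words} applies.
\end{proof}

Figure~\ref{sat} shows the procedure for core constraints. It uses an effective
enumeration of all valuations of the variables of $C$. Each round is effective, since
there are finitely many profiles with entries at most $T$.

\begin{figure}[htb]
\centering
\begin{tabular}{|l|}
\hline
\textsf{function SAT}$(C)$\\
\quad\textsf{for} $T=1,2,\dots$ \textsf{do}\\
\qquad\textsf{if} the $T$-th valuation satisfies $C$ \textsf{then return true};\\
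\qquad\textsf{if} no profile with entries at most $T$ is both feasible\\
\qquad\quad and $T$-realizable \textsf{then return false}.\\
\hline
\end{tabular}
\caption{The satisfiability procedure for core constraints.}\label{sat}
\end{figure}

The threshold at which the second test becomes exact is never computed. We only show
that it exists. This way of using a wqo is familiar from coverability
algorithms~\cite{GRV06}.

\begin{theorem}[Termination]\label{t:term}
\textsf{SAT}$(C)$ terminates for every core constraint $C$.
\end{theorem}

\begin{proof}
We first show that $\sqsubseteq$ is a wqo. The order $\below$ is a wqo by Dickson's
lemma, since there are finitely many sets of nonzero coordinates. For
$J\subseteq\{1,\dots,r\}$, let $V_J(\pi)$ be the upward closure in $\nat^r$ of the
vectors of $D$ whose set of nonzero coordinates is $J$. The condition on $D$ and $D'$
in the definition of $\pi\sqsubseteq\pi'$ says exactly that
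$V_J(\pi)\supseteq V_J(\pi')$ for all $J$. By Fact~\ref{f:ideals}, $\sqsubseteq$ is
induced by a finite product of wqo's, and so it is a wqo.

The infeasible profiles form an upward closed set. Hence they are the profiles above
some finitely many profiles $\pi_1,\dots,\pi_m$. Let $T\ge1$ bound all the entries of
these. If $c\below c'$ and the entries of $c$ are at most $T$, then $c\below c'|_T$.
So $\pi_j\sqsubseteq\pi$ implies $\pi_j\sqsubseteq\pi|_T$. It follows that $\pi|_T$
is infeasible whenever $\pi$ is.

If $C$ is satisfiable, the enumeration reaches a solution, unless the procedure has
already stopped. Suppose that $C$ is unsatisfiable. By Lemma~\ref{l:profile},
$\pi(\sigma)$ is infeasible for every solution $\sigma$ of $\mathcal W$. Then so is
$\pi(\sigma)|_T$, and so is every profile above it. No $T$-realizable profile is
feasible, and the procedure stops by round $T$.
\end{proof}

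\begin{theorem}[Soundness and Completeness]\label{t:sound}
\textsf{SAT}$(C)$ returns \textsf{true} if and only if the core constraint $C$ is
satisfiable.
\end{theorem}

\begin{proof}
The answer \textsf{true} is given only when a solution has been found. Suppose that
$C$ is satisfiable, and take $\sigma$ with $\pi(\sigma)$ feasible. For every $T$, the
profile $\pi(\sigma)|_T$ is $T$-realizable. It is feasible because it lies below
$\pi(\sigma)$. So the answer is never \textsf{false}, and Theorem~\ref{t:term}
completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Classification]\label{t:main}
Let $O$ be a set of available optional operators. If $O$ is safe, satisfiability of
$O$-constraints is decidable, and so is satisfiability of extended $O$-constraints.
If $O$ is not safe, satisfiability of $O$-constraints is undecidable.
\end{theorem}

\begin{proof}
Let $O$ be safe. Apply Lemma~\ref{l:flat}, followed by two steps.
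\begin{enumerate}
\item If $\app_L\notin O$, remove the list variables by Lemma~\ref{l:lists}.
Otherwise safety excludes $\len_L$, $\tomset$, and $\toclist$. In both cases no list
length, $\bag$, or $\red$ link remains.
\item If $\app_C\notin O$, all compact-list literals $X=PY$ come from step~1 and have
a private $P$. Remove the compact-list variables by Lemma~\ref{l:clists}. Otherwise
safety excludes $\len_C$.
\end{enumerate}
Only $\supp$ and $\preceq$ links are left. Lemma~\ref{l:core} and
Theorems~\ref{t:term} and~\ref{t:sound} give decidability.

For each of the pairs~(\ref{pairs}), we reduce from the problem of
Fact~\ref{f:length}. Let $E$ be an instance, and let $a,b,c,d$ be distinct objects
denoted by ground terms. Let $\app$ be the append in the pair, and $\kappa$ its kind.
For every object variable $X$ below, add $X=\app(X,\nil)$. This says that $X$ is a
$\kappa$-object with kernel $\nil$. We identify such objects with their contents, so
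that $\app$ is the product of $\kappa(U)$.

\emph{The pair $\{\app_L,\len_L\}$.} Replace $0$ by $a$ and $1$ by $b$ in $E$.
Solutions of $E$ give solutions of the translation. Conversely, the morphism that
sends $a$ to $0$ and every other object to $1$ preserves lengths, and maps solutions
back.

\emph{The pair $\{\app_L,\tomset\}$.} Use the same translation, with
$\card(\tomset(t))$ in place of $\len_L(t)$. This case also follows from the older
results on letter counts~\cite{BuS88,DGHMN18}.

\emph{The pair $\{\app_L,\toclist\}$.} Replace $0$ by $ab$ and $1$ by $abb$, and each
length equality $|u|=|v|$ by $\toclist(u)=\toclist(v)$. For each variable $X$ of $E$,
take a new variable $Y_X$ and add
\[
Y_X\,ab=ab\,Y_X\ \wedge\ \toclist(X)=\toclist(Y_X).
\]
The first equation holds exactly when $Y_X\in(ab)^*$. So the two together confine $X$
to $R=(a^+b^+)^*$, and they allow every value in $R$. The monoid $R$ is freely
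generated by the words $a^ib^j$ with $i,j\ge1$, and a product of $k$ generators has
the reduced form $(ab)^k$. Thus solutions of $E$ give solutions of the translation.
The morphism on $R$ that sends $ab$ to $0$ and every other generator to $1$ maps
solutions back.

\emph{The pair $\{\app_C,\len_C\}$.} Replace $0$ by $acb$ and $1$ by $adb$, and read
lengths as $\len_C$. For each variable $X$ of $E$, take a number variable $n_X$ and
add
\[
\bigl(X=\nil\ \vee\ (X=aX\wedge X=Xb)\bigr)\ \wedge\ \len_C(X)=3n_X .
\]
Every nonempty factor now begins with $a$ and ends with $b$, so products in the
translation of $E$ are plain concatenations. Solutions of $E$ give solutions of the
translation. To map a solution back, cut each value into blocks of three letters, and
send $acb$ to $0$ and every other block to $1$. This respects concatenation and
divides all lengths by three.
\end{proof}

A constraint is a finite disjunction of conjunctions of literals. So the
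undecidability also holds for conjunctions, the format used in~\cite{DPR03}.

\begin{remark}
Let $K$ contain lists, multisets, and sets, and write $\preceq$ for
$\preceq_{\List}$. With a new variable $M$, the formula $X\preceq M\wedge\card(M)=n$
says that $X$ is a list of length at most $n$. Adding $n=\card(\toset(X))$ says that
$X$ has no repeated element and has length exactly $n$. By Theorem~\ref{t:main},
upper bounds on lengths, and exact lengths of repetition-free lists, can therefore be
combined with append.

Negated atoms $\preceq$ would make the case $O=\{\app_L\}$ undecidable. The formula
\[
abX\preceq M\ \wedge\ abX\not\preceq M\setminus\{a\}\ \wedge\
abX\not\preceq M\setminus\{b\},
\]
together with $\card(M)=\mult(a,M)+\mult(b,M)$, says of a list $X$ that its elements
lie in $\{a,b\}$ and that $M$ has content $\bag(abX)$. Then $|X|=\card(M)-2$, and
Fact~\ref{f:length} applies.
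\end{remark}

\subsection{Complexity Issues}

\begin{theorem}[Complexity]\label{t:complexity}
Let $O$ be a safe set of available optional operators.
\begin{enumerate}
\item If $O$ contains neither $\app_L$ nor $\app_C$, satisfiability is NP-complete,
both for $O$-constraints and for extended $O$-constraints.
\item If $O$ includes neither $\{\app_C,\toclist,\len_L\}$ nor
$\{\app_C,\toclist,\tomset\}$, satisfiability of (non-extended) $O$-constraints is in
PSPACE.
\item If $O$ contains $\app_L$ or $\app_C$, satisfiability of word equations over
$\{0,1\}$ reduces in polynomial time to satisfiability of $O$-constraints.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The two steps in the proof of Theorem~\ref{t:main} remove all word variables.
Only counting literals remain, and their satisfiability is in NP by
Section~\ref{counting}.

Hardness follows from a variant of the reduction from 3-SAT in~\cite{DPR03}. Fix
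$\kappa\in K$, and write $[t_1,\dots,t_m]$ for iterated $\cons_\kappa$ on $\nil$. For
each propositional variable $p$, take object variables $X_p$ and $X_{\neg p}$ and
require
\[
\nil\in[X_p,X_{\neg p}]\ \wedge\ [\nil]\in[X_p,X_{\neg p}].
\]
One of the two variables is then $\nil$, read as false, and the other is $[\nil]$,
read as true. A clause $\ell_1\vee\ell_2\vee\ell_3$ becomes
$[\nil]\in[X_{\ell_1},X_{\ell_2},X_{\ell_3}]$.

(2) Flattening produces no $\preceq$ link. Step~1 produces one only if $O$ contains
$\toclist$ and one of $\len_L$ and $\tomset$. In that case $\app_C\notin O$ by
hypothesis, and step~2 removes the link. So it suffices to treat a core constraint
$C$ without $\preceq$ links. Then whether $c$ fits $v$ depends only on $c|_1$. We
claim that $C$ is satisfiable if and only if some profile $\rho$ of polynomial size,
with entries at most $1$, is feasible and $1$-realizable.

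Given such a $\rho$, some $\pi(\sigma)|_1$ is feasible. Hence $\pi(\sigma)$ is
feasible, and $C$ is satisfiable by Lemma~\ref{l:profile}.

Conversely, take a solution $(\sigma,v)$ of $C$. Apply Lemma~\ref{l:sparse} to the
nonzero vectors $v(x)$ with $x$ anonymous, letting $I$ consist of the coordinates
$S_1,\dots,S_r$. Assign the members of the new family to distinct anonymous letters,
and $0$ to all other anonymous letters. By~(\ref{e:count}), this gives another
solution of $\mathcal N$. Let $D$ consist of $0$ and the restrictions to $I$ of the
new vectors. The profile $\rho=((c_\sigma(a)|_1)_{a\in A},D)$ is feasible and has
polynomial size. Every member of $D$ equals $c_\sigma(x)|_1$ for some anonymous $x$,
so $\pi(\sigma)|_1\sqsubseteq\rho$. This proves the claim.

We guess $\rho$, test feasibility in NP, and test realizability by
Lemma~\ref{l:realizable}. All of this can be done in polynomial space.

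(3) For $\app_L$, use the first translation in the proof of Theorem~\ref{t:main}. For
$\app_C$, use the last one without its length literals. Solutions are then mapped
back by sending $c$ to $0$ and $d$ to $1$, and erasing all other letters.
\end{proof}

When $K$ contains all four kinds, 27 of the 64 sets $O$ are safe. Part~(1) covers 16
of them, and part~(2) covers 8 more. By part~(3), lowering the PSPACE bound for any of
these 8 would also lower it for word equations. For $K=\{\kappa\}$ and
$O=\emptyset$, part~(1) and its proof show that each of the four problems
of~\cite{DPR03} is NP-complete.

\section{Conclusions}\label{concl}

The decidability theorem of~\cite{DPR03} extends to a common universe for the four
aggregates with all their append-like operators, and it holds there in polynomial
space. When lengths and the conversions along the lattice are added, the four
pairs~(\ref{pairs}) are the only obstacles to decidability.

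Our procedures decide satisfiability. Unlike those of~\cite{DPR03}, they do not
return solved forms describing all solutions. Moreover, the proof of
Theorem~\ref{t:term} gives no explicit bound on $T$. We therefore have no complexity
bound for extended constraints with append, or for the three safe sets excluded from
Theorem~\ref{t:complexity}(2). Finding such a bound is a natural next problem.

\appendix

\section{Proofs of the Combinatorial Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:skeleton}]
(a) If one node is a proper ancestor of the other, their words have different
lengths. Otherwise let $u$ be their last common ancestor. Both words end in the word
of $u$, and the letters just before that suffix are the letters of two different
children of $u$.

(b) Take as nodes $\eps$ and the longest common suffixes of pairs of the given words,
including pairs of equal words. The suffixes of one word form a chain. Hence the
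longest common suffix of any nonempty subfamily is already that of one pair, and the
set of nodes is closed under longest common suffixes. Let the parent $w^-$ of a
nonempty node $w$ be its longest proper suffix among the nodes. Define $t_w$ by
$w=t_ww^-$, and let $l_w$ be the last letter of $t_w$. Every node spells itself, and
its ancestors are exactly the nodes that are suffixes of it.

Suppose that two children of a node $u$ carried the same letter. Their longest common
suffix would be a node longer than $u$, and a proper suffix of at least one of them.
This contradicts the choice of parents.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:reduced}]
The first alternative describes the words of length one. For longer words, write
$N=\{f\}\uplus\{l\}\uplus N'$, $m=|N'|$, and $D=N\uplus N'$. Then $|D|=2m+2$. We
show that the existence of the $D_i$ and the existence of the word are both
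equivalent to
\begin{equation}\label{e:half}
|D|_x\le m+1\quad\text{for every letter }x.
\end{equation}

If the $D_i$ exist, all copies of a letter lie in one $D_i$, which
gives~(\ref{e:half}). Conversely, assume~(\ref{e:half}) and order the letters of $D$.
Let $D_1$ consist of all copies of the letters in the longest initial segment whose
total multiplicity is at most $m+1$. Let $D_2$ consist of all copies of the next
letter, and let $D_3$ be the rest. Then $|D_2|\le m+1$. Also $|D_1|+|D_2|>m+1$, so
$|D_3|<m+1$.

For a word $fx_1\cdots x_ml$ whose $\bag$ is $N$, the multiset $D$ is the sum of its
$m+1$ pairs of adjacent letters. If the word is reduced, a letter occurs at most once
in each pair, so~(\ref{e:half}) holds.

Conversely, assume~(\ref{e:half}) and use induction on $m$. For $m=0$ the condition
says that $f\ne l$, and the word is $fl$. Let $m\ge1$, and call $x$ \emph{tight} if
$|D|_x=m+1$. At most one letter other than $f$ is tight, since $|D|_f\ge1$. If there
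is one, call it $b$. It occurs in $N'$, because $|D|_b\ge2$. If there is none, let
$b$ be any letter of $N'$ other than $f$. Such a letter exists, since otherwise
$|D|_f\ge2m+1>m+1$.

Now replace $f$ by $b$, and $N'$ by $N'\setminus\{b\}$. This replaces $m$ by $m-1$,
and $D$ by $D\setminus(\{f\}\uplus\{b\})$. Every tight letter loses one copy,
so~(\ref{e:half}) is preserved. By induction there is a reduced word from $b$ to $l$
whose $\bag$ is $N\setminus\{f\}$. Since $b\ne f$, putting $f$ in front of it gives
the required word.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sparse}]
The \emph{type} of a vector $v$ is the list of truth values, at $v$, of the
inequalities occurring in $\theta$ and of the inequalities $v(i)\le0$ and $v(i)\le1$
for the coordinates $i\in I$. A vector with the same type as $v_j$ satisfies $\theta$
and agrees with $v_j$ on $I$. The vectors of a type $\tau$ are the solutions of a
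system of linear inequalities of polynomial size. By Fact~\ref{f:semilinear} they form
a set $B_\tau+H_\tau^\oplus$, where all entries of $B_\tau$ and $H_\tau$ have
polynomially many bits.

Let $\tau_j$ be the type of $v_j$, and write $v_j=b_j+h_j$ with $b_j\in B_{\tau_j}$
and $h_j\in H_{\tau_j}^\oplus$. By Fact~\ref{f:cone},
\[
\sum_j h_j=\sum_{h\in H_0}\lambda_h h
\]
for some $\lambda_h\in\nat$ and some $H_0\subseteq\bigcup_jH_{\tau_j}$ of polynomial
size. Start from the family $(b_j)$. For each $h\in H_0$, choose $j$ with
$h\in H_{\tau_j}$ and add $\lambda_hh$ to the $j$-th member. The new family has the
original sum and the original types, and only polynomially many of its members have
been changed.

The unchanged members lie in $\bigcup_jB_{\tau_j}$. By Fact~\ref{f:cone} again, their
sum is a sum of copies of polynomially many vectors from this union. Replacing them by
these copies gives the required family.
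\end{proof}

\end{document}
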